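\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\mon}{\mathsf{m}}
\allowdisplaybreaks

\begin{document}
\title{Timeliness of Status Update Networks: An Effective-Resistance Law for Many Parallel Exponential Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel devices keep a remote monitor fresher than a single device does, and their Age of Information (AoI) is known when they work over one hop and never wait. This work asks how small the average AoI can be when such devices form an arbitrary directed network and sampling, waiting, replication and routing are all optimized. Service is exponential and non-preemptive. Regard a device of rate $\mu$ as a one-way conductor of conductance $\mu^2$, and let $R$ be the effective resistance from the source to the monitor. We prove that every causal policy has average AoI at least $\sqrt{2R/\e}$. When the links contain sufficiently many devices, routing updates along the electrical current gives average AoI at most $(1+o(1))\sqrt{2R}$. If, in addition, each link takes a vanishing share of the voltage, then $\sqrt{2R}$ is the asymptotically exact minimum. For $L$ hops of $N$ unit-rate devices with $1\ll L\ll N$, the minimum is thus asymptotic to $\sqrt{2L/N}$, whereas zero-wait operation gives order $L/\sqrt N$. For long cascades of identical many-device hops that also contain instantaneous Poisson devices, we find the minimum to leading order in closed form, and show that a linear budget is asymptotically best spent on one type of device.
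\end{abstract}

\section{Introduction}

Remote control, environmental monitoring and connected vehicles all act on measurements that lose their value quickly. These measurements often cross several relays, and each hop may offer many slow channels in place of one fast channel. A designer needs to know how much freshness the hardware can deliver, and how it should be operated.

The Age of Information (AoI) measures freshness as the current time minus the time stamp of the newest update at the monitor \cite{kaul,survey}. For a single non-preemptive server, the problem of minimizing its average is well understood. The zero-wait (ZW) policy, which starts a transmission whenever the previous one ends, need not be optimal, and the best waiting rule was found in \cite{lazy,sun}.

Parallel servers make the problem harder, because updates overtake each other. Systems with random arrivals were analyzed in \cite{kam,yatesparallel}, and \cite{akar} improved on ZW for two servers by freezing and preemption. The starting point of this work is the paper of Chen \emph{et al.} \cite{chen}. They computed the average AoI of one hop containing ZW devices with exponential service (type-1) and instantaneous devices with Poisson updates (type-2). Their numerical results show an AoI of order $N^{-1/2}$ for $N$ type-1 devices, and an interval of budgets for which the two types should be mixed. They proposed cascades of such devices as a direction for further study.

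A second line of work concerns several hops. Bedewy \emph{et al.} \cite{bedewy} proved that, for exogenous updates, serving the freshest update first is optimal in networks of preemptive exponential links. Without preemption, their result for general topologies is restricted to work-conserving policies. Along a line of preemptive exponential servers or independent renewal links, the average AoI is a sum of one term per hop \cite{yatesline,kaswan}. Scheduling in slotted networks with interference was studied in \cite{tripathi}. When all devices are of type-2, there is nothing to control, and the AoI is distributed as a first-passage percolation time \cite{mm}. Lyons, Pemantle and Peres \cite{lpp} showed that the mean of such a time is at least the effective resistance whose conductances are the rates; see also \cite{lovasz}. Their inequality is the closest mathematical precedent for this work.

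These results do not give the minimum AoI of a network of non-preemptive devices. In such a network, a device that starts sending one update is unavailable for fresher ones. A controller may hold devices in reserve, race copies along different routes, and add copies when an update falls behind. We bound what all these choices can achieve. The contributions are as follows.
\begin{itemize}
\item We consider the \emph{Basic Network}, an arbitrary directed network of type-1 devices with arbitrary rates. Let $R$ be its effective resistance when the conductances are the \emph{squared} rates. Every causal policy has average AoI at least $\sqrt{2R/\e}$. Under an explicit many-device condition, a policy using only local information and a precomputed schedule achieves $(1+o(1))\sqrt{2R}$. This is asymptotically optimal, constant included, if the largest share of the voltage on one link also tends to zero (Theorem~\ref{thm1}).
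\item We show that ZW can lose an unbounded factor. With enough identical devices per link, the minimum AoI grows as $\sqrt L$ along $L$ hops and as $\sqrt{\ln n}$ across an $n\times n$ grid. The AoI of ZW grows at least linearly in both cases (Corollary~\ref{cor1}).
\item We consider the \emph{Hybrid Cascade}, a line of identical hops containing both types of device. For many hops and many type-1 devices, we determine its minimum AoI to leading order (Theorem~\ref{thm2}). To that order, the budget interval found in \cite{chen} for ZW is replaced by a single threshold (Corollary~\ref{cor2}).
\end{itemize}

\section{System Model}

This section describes the network, the admissible policies and the metric.

\subsection{Multi-Hop Status Update Network}

The network is a finite directed graph with a source $\src$, a monitor $\mon\ne\src$, and at least one path from $\src$ to $\mon$. Paths are always directed and simple. Link $\ell$ leads from node $\ell^-$ to node $\ell^+$. Let $U_u(t)$ be the largest time stamp held by node $u$ at time $t$, with $U_u(0)=0$. The source samples at will, so $U_\src(t)=t$. Each link carries devices of the two types introduced in \cite{chen}.
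\begin{itemize}
\item Link $\ell$ has a finite, nonzero number of type-1 devices, with rates $\mu_{\ell i}>0$. An idle device may at any time start sending a copy of one update held at $\ell^-$. The copy reaches $\ell^+$ after an independent exponential time of rate $\mu_{\ell i}$. A transmission cannot be interrupted.
\item Link $\ell$ has type-2 devices of total rate $\lambda_\ell\ge0$. At the epochs of a Poisson process of that rate, the freshest update at $\ell^-$ is copied instantly to $\ell^+$.
\end{itemize}
We write
\begin{equation}
\sigma_\ell=\sum_i\mu_{\ell i}^2,\qquad \mu_{\max}=\max_{\ell,i}\mu_{\ell i},
\end{equation}
and call $\sigma_\ell$ the \emph{conductance} of link $\ell$.

By memorylessness, we may give every device an independent Poisson clock of its own rate, and end each type-1 transmission at the first tick after its start. An idle device can generate its ticks with a local timer. A \emph{causal policy} decides when each type-1 device starts and what it sends. It may be randomized, and it may use the entire past of the network. The ZW policy restarts each device immediately with the freshest update at $\ell^-$.

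Two cases are treated.
\begin{itemize}
\item \emph{Basic Network}: the graph and the type-1 rates are arbitrary, and every $\lambda_\ell$ is zero.
\item \emph{Hybrid Cascade}: the graph is a line of $L$ identical links, each with conductance $\sigma$ and type-2 rate $\lambda$. The type-1 rates within a link may differ.
\end{itemize}

\subsection{AoI Metric}

The age at the monitor is $\Delta(t)=t-U_\mon(t)$. The average AoI of a causal policy $\pi$ and the minimum average AoI are
\begin{equation}
\Delta^\pi=\limsup_{H\to\infty}\frac1H\,\E\int_0^H\Delta(t)\dd t,\qquad \Delta^*=\inf_\pi\Delta^\pi .
\end{equation}
Throughout, $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant, which may change from line to line but never depends on the network.

\section{Electrical Analysis Framework}

This section introduces the electrical quantities, a lower bound for all policies, and a family of policies that can match it.

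\subsection{Effective Resistance}

A \emph{potential} is a function $\varphi$ from the nodes to $[0,1]$ with $\varphi(\src)=1$ and $\varphi(\mon)=0$. Its drop on link $\ell$ is $v_\ell=(\varphi(\ell^-)-\varphi(\ell^+))_+$. Put
\begin{equation}\label{abnu}
a=\sum_\ell\sigma_\ell v_\ell^2>0,\qquad b=\sum_\ell\lambda_\ell v_\ell^2,\qquad \nu=\max_\ell v_\ell .
\end{equation}
The \emph{effective resistance} $R$ is defined by $1/R=\min_\varphi a$. If the links come in opposite pairs of equal conductance, this is Dirichlet's principle for the usual effective resistance \cite[Ch.~2]{lp}.

Fix a minimizer, called the \emph{electrical potential}, and define the \emph{current} $f_\ell=R\sigma_\ell v_\ell$. Truncating a real function to $[0,1]$ does not increase $a$, so the minimizer satisfies the unconstrained first-order conditions. These say that $f$ is conserved at every relay. Moreover, $\sum_\ell f_\ell(\varphi(\ell^-)-\varphi(\ell^+))=Ra=1$, so $f$ is a unit flow from $\src$ to $\mon$. The potential strictly decreases along links with $f_\ell>0$. Hence the support of $f$ is acyclic, $f_\ell\le1$, and every path $P$ from $\src$ to $\mon$ in the support satisfies
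\begin{equation}\label{ohm}
\sum_{\ell\in P}\frac{f_\ell}{\sigma_\ell}=R .
\end{equation}
Let $\rho\ge R$ be the largest value of $\sum_{\ell\in P}1/\sigma_\ell$ over these paths, and set
\begin{equation}
\kappa=\mu_{\max}\,\rho/\sqrt R .
\end{equation}
The \emph{many-device condition} is that $\kappa$ is small. Replacing each device of any network by $N$ copies divides $\kappa$ by $\sqrt N$ and leaves the electrical potential unchanged.

An informal calculation explains the squared rates. A device of rate $\mu$ can start about $\mu$ transmissions per unit time, and each adds $\mu$ to the delivery rate of one update. Link $\ell$ therefore has a total rate $\sigma_\ell$ to hand out per unit time. Suppose that the source samples every $T$ time units and sends a fraction $f_\ell$ of the updates over link $\ell$. Each then receives rate $\sigma_\ell T/f_\ell$ there, so its mean delay is $R/T$ by \eqref{ohm}. The average AoI is about $T/2+R/T$, whose minimum is $\sqrt{2R}$. The main difficulty is to limit what adaptive policies can gain over this scheme.

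\subsection{A Lower Bound for All Policies}

We first consider one update. A \emph{spreading process} consists of a growing set of nodes $S(t)$, with $S(0)=\{\src\}$, and committed rates $k_\ell(t)\ge0$. The rates are adapted, right-continuous, nondecreasing step functions, and $k_\ell(t)=0$ while $\ell^-\notin S(t)$. While $\ell^+\notin S$, link $\ell$ fires with intensity $k_\ell(t-)$ and thereby adds $\ell^+$ to $S$. Links fire one at a time, and $S$ changes in no other way. Given a potential, define the delivery time and the cost by
\begin{equation}
D=\inf\{t:\mon\in S(t)\},\qquad Z(t)=\sum_\ell v_\ell^2k_\ell(t).
\end{equation}
The next lemma is a counterpart of the inequality of \cite{lpp} for rates that are chosen adaptively.

\begin{lemma}\label{lem1}
For every potential, every spreading process, all $x,\theta>0$ and all $0<\eta<1$,
\begin{align}
\theta\,\E\big[\e^{-\theta D}\I_{\{D\le x\}}\big]&\le\E Z(x),\label{laplace}\\
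\Prob\big(D\le x,\ Z(x)\le(1-\eta)/x\big)&\le\e^{-\eta^2/(6\nu)}.\label{tail}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pl1}.
\end{IEEEproof}

Updates with nearly equal time stamps can be treated together as one spreading process. Summing the costs of these processes gives a bound on the AoI. For $a>0$ and $b\ge0$, define
\begin{equation}\label{Phi}
\Phi(a,b)=
\begin{cases}
\sqrt{2/a}-b/(2a),&2b^2\le a,\\
1/b-a/(8b^3),&2b^2>a.
\end{cases}
\end{equation}

\begin{lemma}\label{lem2}
For every network and every potential, with $a,b,\nu$ as in \eqref{abnu},
\begin{equation}\label{sharp}
\Delta^*\ge\Big(1-C\sqrt{\nu\ln(2/\nu)}\Big)\Phi(a,b).
\end{equation}
If $b=0$, then also $\Delta^*\ge\sqrt{2/(\e a)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pl2}.
\end{IEEEproof}

\subsection{Frame Policies}

A \emph{frame policy} is specified by a period $T>0$, integers $M\ge1$ and $0\le M'\le M$, and paths $P_1,\dots,P_M$ from $\src$ to $\mon$. Time is cut into frames of length $F=MT$. Within a frame, times and time stamps are measured from its start, and slot $j$ is the interval $((j-1)T,jT]$. The slots $j\le M'$ are \emph{active}. Let $n_\ell$ be the number of active slots $j$ with $\ell\in P_j$. Each type-1 device on a link with $n_\ell>0$ follows three rules.
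\begin{enumerate}
\item It is \emph{armed} in a frame if its clock ticked in the preceding frame and did not tick in the frame before that. No device is armed in the first two frames.
\item If armed, it chooses one of the $n_\ell$ active slots that use its link, uniformly and independently.
\item Having chosen slot $j$, it waits until $\ell^-$ first holds a stamp of at least $jT$, and then sends the freshest update held there. If this does not happen before the frame ends, it sends nothing.
\end{enumerate}
No other type-1 transmission is started. An armed device was not armed in the preceding frame, so its tick in that frame left it idle. The policy is therefore feasible. It needs a common time base, but no feedback from distant nodes.

For $\ell\in P_j$, define the nominal rate and the nominal delay
\begin{equation}\label{nominal}
c_{\ell j}=
\begin{cases}
\lambda_\ell+\sigma_\ell F/n_\ell,&j\le M',\\
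\lambda_\ell,&j>M',
\end{cases}
\qquad d_j=\sum_{\ell\in P_j}\frac1{c_{\ell j}} .
\end{equation}

\begin{lemma}\label{lem3}
There is an absolute constant $\varepsilon_0\in(0,1/4]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. If a frame policy $\pi$ has $M\ge1/\varepsilon$, $\mu_{\max}F\le3\varepsilon^3$ and $d_j\le2T$ for all $j$, then
\begin{equation}\label{framebound}
\Delta^\pi\le\frac{M'}{M}\cdot\frac T2+\frac1M\sum_{j=1}^Md_j+C\varepsilon T .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pl3}.
\end{IEEEproof}

\section{Minimum Average AoI of the Status Update Network}

We now apply the framework to the Basic Network and the Hybrid Cascade. Below, $\kappa_0=\varepsilon_0^4$.

\subsection{The Minimum Average AoI of the Basic Network}

\begin{theorem}\label{thm1}
Consider any Basic Network, and let $\nu$ be the largest drop of its electrical potential. Then
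\begin{equation}\label{t1lower}
\Delta^*\ge\max\Big\{\e^{-1/2},\ 1-C\sqrt{\nu\ln(2/\nu)}\Big\}\sqrt{2R}.
\end{equation}
If $\kappa\le\kappa_0$, there is a frame policy $\pi$ with
\begin{equation}\label{t1upper}
\Delta^*\le\Delta^\pi\le\big(1+C\kappa^{1/4}\big)\sqrt{2R}.
\end{equation}
In particular, $\Delta^*/\sqrt{2R}\to1$ along every sequence of Basic Networks with $\kappa\to0$ and $\nu\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pt1}.
\end{IEEEproof}

As $\kappa\to0$, the frame policy is thus within a factor $\sqrt\e+o(1)$ of the best centralized policy on every topology, where $\sqrt\e<1.65$.

\begin{corollary}\label{cor1}
Suppose that every link of a Basic Network has $N$ devices of rate $\mu$. Let $R_1$ and $\rho_1$ be the values of $R$ and $\rho$ for unit conductances. If $R_1\to\infty$ and $NR_1/\rho_1^2\to\infty$, then
\begin{equation}\label{homo}
\Delta^*=\frac{1+o(1)}{\mu}\sqrt{\frac{2R_1}{N}} .
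\end{equation}
If $L$ is the hop distance from $\src$ to $\mon$ and $h$ is the largest out-degree, then for every $N$
\begin{equation}\label{zwlower}
\Delta^{\mathrm{ZW}}\ge\frac{L}{2\mu\sqrt{hN}} .
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{pc1}.
\end{IEEEproof}

For a line of $L$ links we have $R_1=\rho_1=L$. Hence $\Delta^*\sim\mu^{-1}\sqrt{2L/N}$ when $L\to\infty$ and $N/L\to\infty$, and ZW loses a factor of order at least $\sqrt L$.

For opposite corners of the two-way $n\times n$ grid, $R_1\sim(4/\pi)\ln n$ as $n\to\infty$ \cite{essam}, and $\rho_1\le n^2$. If $N\ge n^4$, it follows that
\[
\Delta^*\sim\frac1\mu\sqrt{\frac{8\ln n}{\pi N}},\qquad\text{whereas}\qquad\Delta^{\mathrm{ZW}}\ge\frac{n-1}{2\mu\sqrt N}.
\]

\begin{remark}
Neither condition in the last sentence of Theorem~\ref{thm1} can be omitted. On the homogeneous line, each hop requires a tick of one of $N$ clocks. Thus $\Delta^*\ge L/(N\mu)=\kappa\sqrt R$, which exceeds $\sqrt{2R}$ for large $\kappa$. On a single link we have $\nu=1$, and \eqref{zwline} below shows that ZW attains $(1+o(1))\sqrt{\pi R/2}$ as $N\to\infty$, which is less than $\sqrt{2R}$.
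\end{remark}

\subsection{The Minimum Average AoI of the Hybrid Cascade}

Under ZW the hops simply add, as they do for the renewal links of \cite{kaswan}. If each link has type-1 rates $\mu_1,\dots,\mu_N$, then (see Appendix~\ref{pc1})
\begin{equation}\label{zwline}
\Delta^{\mathrm{ZW}}=L\int_0^\infty\e^{-\lambda x}\prod_{i=1}^N(1+\mu_ix)\e^{-\mu_ix}\dd x .
\end{equation}
This is $L$ times the one-hop average AoI computed in \cite{chen}. The minimum behaves differently.

\begin{theorem}\label{thm2}
For the Hybrid Cascade, let
\begin{equation}\label{PhiL}
\Phi_L=
\begin{cases}
\sqrt{\dfrac{2L}{\sigma}}-\dfrac{\lambda}{2\sigma},&2\lambda^2\le L\sigma,\\[3mm]
\dfrac L\lambda-\dfrac{L^2\sigma}{8\lambda^3},&2\lambda^2>L\sigma .
\end{cases}
\end{equation}
Then $\Delta^*\ge\big(1-C\sqrt{\ln(2L)/L}\big)\Phi_L$. If $\mu_{\max}\Phi_L\le\kappa_0$, some frame policy has average AoI at most $\big(1+C(\mu_{\max}\Phi_L)^{1/4}\big)\Phi_L$. In particular, $\Delta^*/\Phi_L\to1$ whenever $L\to\infty$ and $\mu_{\max}\Phi_L\to0$.
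\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pt2}.
\end{IEEEproof}

The two cases of \eqref{PhiL} correspond to two modes of the policy. In the first, every slot is active. In the second, the type-1 devices work in bursts that fill a fraction of about $L\sigma/(2\lambda^2)$ of the time, and the type-2 devices work alone in between.

Now suppose that each hop has a budget $B$, that a unit of conductance costs $1$, and that a unit of type-2 rate costs $k$. For devices of unit rate, this is the cost model of \cite{chen}, apart from rounding.

\begin{corollary}\label{cor2}
Let $\Phi_0=\min\{\sqrt{2L/B},\,Lk/B\}$. Every deployment with $\sigma>0$, $\lambda>0$ and $\sigma+k\lambda\le B$ has $\Phi_L>\Phi_0$. Consequently, if $L\to\infty$ and $\mu_{\max}\sqrt{L/B}\to0$, it is asymptotically optimal to deploy only type-1 devices when $B\le Lk^2/2$, and only type-2 devices otherwise.
\end{corollary}
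\begin{IEEEproof}
See Appendix~\ref{pc2}.
\end{IEEEproof}

\section{Numerical Results}

The values in this section are evaluations of the formulas above, not simulations. Table~\ref{tab} concerns a line of $L$ links with $N$ devices of rate $\mu$ each, in the limit $N\to\infty$. On one hop, ZW is below the guarantee of the frame policy. On ten hops the frame policy is better by a factor of at least $2.8$, and on a hundred hops by at least $8.8$. By Theorem~\ref{thm1}, the ratio of the true minimum to the frame policy entry tends to one as $L$ grows.

\begin{table}[ht]
\centering
\caption{Average AoI of the Homogeneous Line, Multiplied by $\mu\sqrt N$, as $N\to\infty$}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$L$&ZW, $L\sqrt{\pi/2}$&Frame policy, at most $\sqrt{2L}$&Any policy, at least $\sqrt{2L/\e}$\\
\hline
1&1.25&1.41&0.86\\
10&12.53&4.47&2.71\\
100&125.33&14.14&8.58\\
1000&1253.31&44.72&27.12\\
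\hline
\end{tabular}
\end{table}

For the Hybrid Cascade, consider the threshold budget $B=Lk^2/2$, at which the two pure deployments tie. Spending one quarter, one half or three quarters of it on type-1 devices gives $\Phi_L/\Phi_0=1.185$, $1.164$ or $1.071$, respectively.

\section{Conclusion}

This paper studied the minimum average AoI of networks of non-preemptive exponential devices. With many devices per link, the minimum is $\sqrt{2R}$ up to an asymptotic factor $\sqrt\e$, where $R$ is the effective resistance for squared service rates. The factor tends to one when no link takes a substantial share of the voltage. The same method gives the leading-order minimum and the best deployment for long many-device hybrid cascades. We have not determined the exact constant when one link has a large drop, or the order of the minimum when links have few devices. Hybrid networks of general topology and non-exponential service also remain open.

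\appendices

\section{Proof of Lemma 1}\label{pl1}

We construct a function of the state that accounts both for the progress made and for the rates already committed. Fix $\xi>0$ and $\theta\ge0$. For a state $(S,k)$, define
\begin{equation}
r=\min_{u\in S}\varphi(u),\qquad
q(y)=\Big(\xi-\theta y-\sum_\ell k_\ell\big(y-\varphi(\ell^+)\big)_+\Big)_+,\qquad
W=2\int_0^rq(y)\dd y .
\end{equation}
Then $W$ is nonnegative and nonincreasing in time, and $W=0$ from time $D$ on. We start from $k=0$ and regard the initial rates as commitments made at time $0$. If a firing and commitments occur together, we process the firing first. The state changes in two ways.
\begin{itemize}
\item \emph{Commitment.} If $k_\ell$ rises by $z$, then $q(y)$ falls by at most $z(y-\varphi(\ell^+))_+$. Since $\ell^-\in S$, we have $r\le\varphi(\ell^-)$. So $W$ falls by at most $z(r-\varphi(\ell^+))_+^2\le zv_\ell^2$, which is the rise in $Z$.
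\item \emph{Firing.} If $\ell$ fires, then $r$ becomes $\min\{r,\varphi(\ell^+)\}$, and $W$ falls by
\[
J_\ell=2\int_0^rq(y)\I_{\{y>\varphi(\ell^+)\}}\dd y .
\]
We have $J_\ell=0$ if $\ell^+\in S$, and $J_\ell\le2\xi\nu$ if $k_\ell>0$.
\end{itemize}
Firings therefore decrease $W$ at mean rate $\sum_\ell k_\ell J_\ell$. For almost every $y$,
\[
-(q^2)'(y)=2q(y)\Big(\theta+\sum_\ell k_\ell\I_{\{y>\varphi(\ell^+)\}}\Big).
\]
Integrating over $[0,r]$ and using $q(0)=\xi$ gives
\begin{equation}\label{drift}
\theta W+\sum_\ell k_\ell J_\ell=\xi^2-q(r)^2\le\xi^2 .
\end{equation}

To prove \eqref{laplace}, take $\xi=\theta$ and assume $\E Z(x)<\infty$. The process $\Psi=\theta-W$ starts at $0$, stays in $[0,\theta]$, and equals $\theta$ at time $D$. By \eqref{drift}, $\sum_\ell k_\ell J_\ell\le\theta\Psi$. Together with the bound for commitments, this makes $\e^{-\theta t}\Psi(t)-Z(t)$ a supermartingale on $[0,x]$ with initial value at most $0$. Optional stopping at $\min\{D,x\}$ gives \eqref{laplace}.

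To prove \eqref{tail}, take $\theta=0$ and $\xi=1/x$. The process $X=W+Z-2\xi$ starts at $0$, is at least $-2\xi$, and does not decrease at commitments. Let $\beta=\ln(1+\eta)/(2\xi\nu)$. By convexity, $\e^{\beta J}-1\le\eta J/(2\xi\nu)$ for $0\le J\le2\xi\nu$. Hence \eqref{drift} yields
\[
\sum_\ell k_\ell\big(\e^{\beta J_\ell}-1\big)\le\frac{\eta\xi}{2\nu}.
\]
Thus $\exp(-\beta X(t)-\eta\xi t/(2\nu))$ is a bounded supermartingale, and $\E\e^{-\beta X(x)}\le\e^{\eta/(2\nu)}$. On the event in \eqref{tail} we have $X(x)\le-(1+\eta)\xi$. By Markov's inequality, that event has probability at most
\[
\exp\Big(-\frac{(1+\eta)\ln(1+\eta)-\eta}{2\nu}\Big).
\]
The numerator is at least $\eta^2/3$ for $0<\eta<1$, which proves \eqref{tail}.

\section{Proof of Lemma 2}\label{pl2}

\emph{Step 1: Reduction to spreading processes.} Fix a policy $\pi$ and numbers $g,\delta>0$. For $j\ge0$, an update belongs to \emph{class} $j$ if its stamp lies in $(j\delta,(j+1)\delta]$. We attach a spreading process to each class, with time measured from $j\delta$. Node $\ell^+$ joins $S$ when a type-1 device on $\ell$ delivers a class-$j$ update, or when a type-2 device on $\ell$ ticks while $\ell^-\in S$. Let $k_\ell$ be $\lambda_\ell\I_{\{\ell^-\in S\}}$ plus the sum of the rates of all class-$j$ type-1 transmissions started on $\ell$ so far.

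By induction over events, every node that holds a class-$j$ update lies in $S$. So $k_\ell=0$ while $\ell^-\notin S$. While $\ell^+\notin S$, none of the transmissions counted in $k_\ell$ has ended, so $\ell$ fires with intensity $k_\ell$. This is therefore a spreading process. Denote its delivery time and cost by $D_j$ and $Z_j$.

Let $Y_j$ be the sum of $\mu_{\ell i}v_\ell^2$ over the class-$j$ type-1 transmissions started by time $j\delta+g+\delta$. Then
\begin{equation}\label{ZY}
Z_j(x)\le b+Y_j\qquad(x\le g+\delta).
\end{equation}
A device of rate $\mu$ starts at most $1+\mu t$ transmissions by time $t$ in expectation, and each transmission belongs to at most one class. Hence, as $H\to\infty$,
\begin{equation}\label{budget}
\sum_{j\delta<H}\E Y_j\le\sum_{\ell,i}v_\ell^2\mu_{\ell i}\big(1+\mu_{\ell i}(H+g+\delta)\big)=aH+O(1).
\end{equation}

If the freshest update at the monitor at time $t$ is in class $j$, then $t\ge j\delta+D_j$ and $\Delta(t)\ge t-j\delta-\delta$. If it is in no class, then $\Delta(t)=t$. In both cases, for $t\le H$,
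\[
g-\delta-\Delta(t)\le(g-t)_++\sum_{j\delta<H}(g-t+j\delta)_+\I_{\{t\ge j\delta+D_j\}}.
\]
Integrating in $t$ gives
\[
(g-\delta)H-\int_0^H\Delta(t)\dd t\le\frac{g^2}2+\frac12\sum_{j\delta<H}(g-D_j)_+^2 .
\]
With \eqref{budget}, this proves the following implication for all $p,\zeta\ge0$:
\begin{equation}\label{cover}
\tfrac12\E(g-D_j)_+^2\le p\,\E Y_j+\zeta\ \text{ for all }j
\quad\Longrightarrow\quad
\Delta^\pi\ge g-\delta-pa-\zeta/\delta .
\end{equation}

\emph{Step 2: The bound for $b=0$.} Let $\theta=3/g$. For $y\ge0$ we have $\theta y/2\le\e^{\theta y/2-1}$. Squaring this at $y=g-D_j$ gives
\[
\tfrac12(g-D_j)_+^2\le\frac{2\e g^2}{9}\,\e^{-\theta D_j}\I_{\{D_j\le g\}}.
\]
By \eqref{laplace} and \eqref{ZY}, the hypothesis of \eqref{cover} holds with $p=2\e g^3/27$ and $\zeta=0$. Choose $g=3/\sqrt{2\e a}$, so that $pa=g/3$, and let $\delta\to0$. Then $\Delta^\pi\ge2g/3=\sqrt{2/(\e a)}$.

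\emph{Step 3: An algebraic inequality.} With the convention $1/0=\infty$, put
\begin{equation}\label{params}
d=\min\Big\{\frac1{\sqrt{2a}},\frac1{2b}\Big\},\quad T=2d(1-bd),\quad\gamma=d+T,\quad p=Td^2,\quad\omega=2ad^2 .
\end{equation}
If $2b^2\le a$, then $\omega=1$. Otherwise $\omega<1$, $T=d$ and $\gamma=1/b$. Substitution in the two cases shows that $\Phi=\Phi(a,b)$ satisfies
\begin{equation}\label{relations}
\Phi=\gamma-pa=\gamma-\omega T/2,\qquad d\le T\le\Phi\le\gamma\le2T .
\end{equation}
Since $T+2bd^2=2d$, comparing coefficients gives the identity
\[
x(\gamma-x)^2-2p(1-bx)=(x-d)^2(x-2T).
\]
Its right side is nonpositive for $x\le\gamma$. Therefore
\begin{equation}\label{cubic}
\tfrac12(\gamma-x)^2\le p\,(1/x-b)\qquad(0<x\le\gamma).
\end{equation}

\emph{Step 4: The sharp bound.} Set
\[
n=\lceil1/\nu\rceil\le2/\nu,\qquad\eta=\sqrt{18\nu\ln(2/\nu)},\qquad\delta=\gamma/n,\qquad g=(1-\eta)\gamma-\delta .
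\]
We claim that $\Delta^\pi\ge\Phi-\gamma(\eta+3\nu)$. This implies \eqref{sharp}, because $\gamma\le2\Phi$ and $\nu\le\eta$. If $g\le0$, then $\eta+\nu\ge1$ and the claim is trivial. So assume $g>0$, and hence $\eta<1$.

Call class $j$ \emph{exceptional} if $D_j\le x$ and $Z_j(x)\le(1-\eta)/x$ for some $x\in\{\delta,2\delta,\dots,n\delta\}$. By \eqref{tail}, this has probability at most $n(\nu/2)^3$.

Suppose that class $j$ is not exceptional and that $D_j<g$. Let $x$ be the least positive multiple of $\delta$ with $x\ge D_j$, and put $x'=x/(1-\eta)$. Then $x\le D_j+\delta<g+\delta$, so $x'<\gamma$. Also $b+Y_j\ge Z_j(x)>1/x'$ by \eqref{ZY}. Since $g-D_j\le(1-\eta)\gamma-x\le\gamma-x'$, inequality \eqref{cubic} gives
\[
\tfrac12(g-D_j)^2\le p\,(1/x'-b)\le pY_j .
\]
For an exceptional class we use $(g-D_j)_+\le\gamma$. The hypothesis of \eqref{cover} thus holds with $\zeta=\gamma^2n(\nu/2)^3/2$, and $\zeta/\delta\le\gamma\nu/4$. We conclude that
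\[
\Delta^\pi\ge(1-\eta)\gamma-2\delta-pa-\gamma\nu/4\ge\Phi-\gamma(\eta+3\nu).
\]

\section{Proof of Lemma 3}\label{pl3}

Let $\tau(w)$ be the first time at which the monitor holds a stamp of at least $w$. Since $\Delta(t)=\int_0^t\I_{\{t<\tau(w)\}}\dd w$,
\begin{equation}\label{forward}
\int_0^H\Delta(t)\dd t\le\int_0^H(\tau(w)-w)\dd w .
\end{equation}
We bound the average of $\E[\tau(w)-w]$ over any one frame after the first two. This suffices, because $\tau$ is monotone and the first two frames then contribute a finite amount. Time is measured from the start of the chosen frame.

\emph{Step 1: The assigned rates.} For $\ell\in P_j$, say that a device on $\ell$ \emph{serves} slot $j$ if it is of type-2, or if it is armed and has chosen $j$. Let $K_{\ell j}$ be the total rate of these devices. A type-1 device of rate $\mu$ is armed, independently of the others, with probability $\e^{-\mu F}(1-\e^{-\mu F})$. This lies between $\mu F(1-2\mu F)$ and $\mu F$. Since $2\mu_{\max}F\le6\varepsilon^3\le\varepsilon$, we get $(1-\varepsilon)c_{\ell j}\le\E K_{\ell j}\le c_{\ell j}$.

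For independent $X_i\ge0$ and $z>0$, the Chernoff bound obtained from $\e^{-y}\le1-y+y^2/2$ reads
\[
\Prob\Big(\sum_i(X_i-\E X_i)<-z\Big)\le\exp\Big(-\frac{z^2}{2\sum_i\E X_i^2}\Big).
\]
For the random terms of $K_{\ell j}$ we have $\sum_i\E X_i^2\le\mu_{\max}c_{\ell j}$. Using $\e^{-y}\le2/y^2$, we obtain
\[
\Prob\big(K_{\ell j}<(1-2\varepsilon)c_{\ell j}\big)\le\exp\Big(-\frac{\varepsilon^2c_{\ell j}}{2\mu_{\max}}\Big)\le\frac{8\mu_{\max}^2}{\varepsilon^4c_{\ell j}^2}.
\]
Let $\mathcal G$ be the event that $K_{\ell j}\ge(1-2\varepsilon)c_{\ell j}$ for all $j$ and all $\ell\in P_j$. As $\sum_{\ell\in P_j}c_{\ell j}^{-2}\le d_j^2\le4T^2$,
\begin{equation}\label{bad}
\Prob(\mathcal G^c)\le\frac{32(\mu_{\max}F)^2}{\varepsilon^4M}\le\frac{C\varepsilon^2}M .
\end{equation}

\emph{Step 2: Delivery within the frame.} Let $w$ lie in slot $j$. Put $\hat w=jT$ if the slot is active, and $\hat w=w$ otherwise. Let $t_0=\hat w,t_1,t_2,\dots$ be the first times at which the successive nodes of $P_j$ hold a stamp of at least $\hat w$. Let $E_i$ be the time from $\min\{t_{i-1},F\}$ to the next tick of a device serving slot $j$ on the $i$-th link of $P_j$. Set $G=\sum_iE_i$.

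If $t_{i-1}<F$, the rules of the policy give $t_i\le t_{i-1}+E_i$. By induction along the path, $\tau(w)\le\hat w+G$ on the event
\[
\mathcal A_w=\mathcal G\cap\{\hat w+G<F\}.
\]
Let $\mathcal F$ be the history at the start of the frame, including the choices of slots. By the strong Markov property, each $E_i$ is exponential given $\mathcal F$, with the corresponding rate $K_{\ell j}$. On $\mathcal G$, linearity and Minkowski's inequality give
\begin{equation}\label{moments}
\E[G\mid\mathcal F]\le\frac{d_j}{1-2\varepsilon},\qquad\E[G^2\mid\mathcal F]\le CT^2 .
\end{equation}
It follows that $\Prob(\mathcal A_w^c)\le\Prob(\mathcal G^c)+\min\{1,CT^2/(F-\hat w)^2\}$. Since $\hat w\le w+T$ and $M\ge1/\varepsilon$, we obtain
\begin{equation}\label{fail}
\frac1F\int_0^F\Prob(\mathcal A_w^c)\dd w\le C\varepsilon,\qquad
\alpha:=\Prob(\mathcal A_T^c)\le\frac{C\varepsilon^2}M+\frac C{M^2}\le\frac{C\varepsilon}M .
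\end{equation}
Choose $\varepsilon_0$ small enough that $\alpha\le1/2$.

\emph{Step 3: Recovery after a failure.} For $n\ge1$, let $\mathcal I_n$ be the event $\mathcal A_T$ for the $n$-th following frame. A stamp from inside a frame moves, during that frame, only through type-2 devices and devices armed in that frame. Also, $\hat w+G<F$ forces all the ticks that define $G$ to lie in the frame. Hence $\mathcal I_n$ is determined by the choices in its own frame and by the clocks in that frame and the two before it. The events $\mathcal I_1,\mathcal I_4,\mathcal I_7,\dots$ are therefore independent, and each fails with probability $\alpha$. With $n^*=\min\{n\ge1:\mathcal I_n\text{ occurs}\}$,
\begin{equation}\label{recover}
\E\big[n^*\I_{\mathcal I_1^c}\big]\le\alpha+\sum_{n\ge1}\alpha^{\lceil n/3\rceil}\le7\alpha .
\end{equation}

Let $\mathcal G'$ and $G'$ be the versions of $\mathcal G$ and $G$ that appear in $\mathcal I_1$. On $\mathcal A_w^c$ we have $F-\hat w\le G\I_{\mathcal G}+F\I_{\mathcal G^c}$. Moreover, $\tau(w)-F$ is always at most $n^*F$, and it is at most $T+G'$ on $\mathcal I_1$. In all cases,
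\[
\tau(w)-\hat w\le G\I_{\mathcal G}+F\I_{\mathcal G^c}+\I_{\mathcal A_w^c}\big(T+G'\I_{\mathcal G'}\big)+n^*F\,\I_{\mathcal I_1^c}.
\]
The event $\mathcal A_w$ is known when the next frame starts. By \eqref{moments} for that frame, the third term has mean at most $CT\,\Prob(\mathcal A_w^c)$. Now take expectations, average over $w\in(0,F]$, and apply \eqref{bad}--\eqref{recover}. This gives
\[
\frac1F\int_0^F\E[\tau(w)-\hat w]\dd w\le\frac1M\sum_{j=1}^Md_j+C\varepsilon T .
\]
The average of $\hat w-w$ over the frame is $M'T/(2M)$, so \eqref{framebound} follows from \eqref{forward}.

\section{Proof of Theorem 1}\label{pt1}

The electrical potential has $a=1/R$ and $b=0$, and $\Phi(1/R,0)=\sqrt{2R}$. Thus \eqref{t1lower} is Lemma~\ref{lem2}.

For \eqref{t1upper}, take
\[
\varepsilon=\kappa^{1/4},\qquad T=\sqrt{2R},\qquad M'=M=\Big\lceil\frac{\rho}{\varepsilon R}\Big\rceil .
\]
Since $\rho\ge R$, we have $1/\varepsilon\le M\le2\rho/(\varepsilon R)$. Hence $\mu_{\max}F\le2\sqrt2\,\kappa/\varepsilon\le3\varepsilon^3$.

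The integer capacities $\lceil Mf_\ell\rceil$ admit the flow $Mf$, whose value is $M$. By the integrality of maximum flows, they admit an integer flow of value at least $M$. Decompose it into paths and keep $M$ of them, $P_1,\dots,P_M$. These lie in the support of $f$ and satisfy $n_\ell\le Mf_\ell+1$. By \eqref{ohm} and \eqref{nominal},
\[
d_j\le\sum_{\ell\in P_j}\frac{Mf_\ell+1}{\sigma_\ell MT}\le\frac{R+\rho/M}{T}\le(1+\varepsilon)\frac T2 .
\]
Lemma~\ref{lem3} now gives $\Delta^\pi\le(1+C\varepsilon)T$.

\section{Proof of Corollary 1}\label{pc1}

Every link has conductance $N\mu^2$. So $R=R_1/(N\mu^2)$, $\kappa=\rho_1/\sqrt{NR_1}$ and $\nu=\max_\ell f_\ell/R_1\le1/R_1$. Theorem~\ref{thm1} gives \eqref{homo}.

For ZW we trace updates backward in time, as in \cite{kaswan,mm}. Extend the clocks to negative times. A \emph{route} is a path from $\src$ to $\mon$ with one device chosen on each link. Start at time $t$ and go back to the second most recent tick of the last device on the route. This is the start of its latest completed transmission. From there, repeat with the preceding device, and so on. The clocks are distinct, so the steps are independent Erlang variables with two phases of rate $\mu$.

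Let $A$ be the least total backward time over all routes; its law does not depend on $t$. An update with a positive stamp reaches the monitor along some route, through transmissions that start and end at ticks. Hence $\Delta(t)\ge\min\{t,A\}$, and $\Delta^{\mathrm{ZW}}\ge\E A$. There are at most $(hN)^n$ routes with $n$ links. For $\theta=2\mu\sqrt{hN}$, Jensen's inequality gives
\[
\e^{-\theta\E A}\le\E\e^{-\theta A}\le\sum_{n\ge L}(hN)^n\Big(\frac\mu{\mu+\theta}\Big)^{2n}\le\sum_{n\ge L}4^{-n}\le\e^{-L}.
\]
This proves \eqref{zwlower}.

The same construction gives \eqref{zwline}. On link $\ell$ of a cascade, let $A_\ell(t)$ be the shortest backward step among its devices, where a type-2 device steps back to its most recent tick. Then $\Prob(A_\ell(t)>x)$ is the integrand in \eqref{zwline}. Taking stamps to be $0$ at negative times, we have $U_{\ell^+}(t)=U_{\ell^-}(t-A_\ell(t))$. The processes $A_\ell$ are independent and stationary. So $\Delta(t)$ is distributed as the minimum of $t$ and a sum of $L$ independent copies of $A_\ell(0)$, and \eqref{zwline} follows as $t\to\infty$.

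\section{Proof of Theorem 2}\label{pt2}

Take the potential that drops by $1/L$ on each link. Then $a=\sigma/L$, $b=\lambda/L$, $\nu=1/L$ and $\Phi(a,b)=\Phi_L$. The lower bound is \eqref{sharp}.

For the upper bound, take $d,T,\gamma,\omega$ from \eqref{params}, let every $P_j$ be the whole line, and set
\[
\varepsilon=(\mu_{\max}\Phi_L)^{1/4},\qquad M=\lceil1/\varepsilon\rceil,\qquad M'=\lfloor\omega M\rfloor .
\]
Since $T\le\Phi_L$, we have $\mu_{\max}F\le2\varepsilon^3$. In an active slot,
\[
c_{\ell j}\ge\lambda+\frac{\sigma T}\omega=L\Big(b+\frac T{2d^2}\Big)=\frac Ld,
\]
so $d_j\le d\le T$. Inactive slots occur only if $\omega<1$, and then $d_j=1/b=\gamma\le2T$. Lemma~\ref{lem3} and \eqref{relations} give
\[
\Delta^\pi\le\frac{M'}M\Big(\frac T2+d\Big)+\Big(1-\frac{M'}M\Big)\gamma+C\varepsilon T
=\gamma-\frac{M'}M\cdot\frac T2+C\varepsilon T\le(1+C\varepsilon)\Phi_L,
\]
where the last step uses $M'/M\ge\omega-\varepsilon$.

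\section{Proof of Corollary 2}\label{pc2}

Let $a=\sigma/L$ and $b=\lambda/L$. The definition of $\Phi_0$ and the budget constraint give
\[
\tfrac12a\Phi_0^2+b\Phi_0\le\frac\sigma B+\frac{k\lambda}B\le1 .
\]
To prove $\Phi_L>\Phi_0$, it therefore suffices to show that $Q=\frac12a\Phi_L^2+b\Phi_L$ exceeds $1$.
\begin{itemize}
\item If $2b^2\le a$, put $y=b/\sqrt{2a}\in(0,1/2]$. Then $\Phi_L=(2-y)/\sqrt{2a}$, and $Q=1+y-3y^2/4>1$.
\item If $2b^2>a$, put $\omega=a/(2b^2)\in(0,1)$. Then $b\Phi_L=1-\omega/4$, and $Q=1+\omega\big((1-\omega/4)^2-1/4\big)>1$.
\end{itemize}
A deployment with only type-1 devices has $\Phi_L\ge\sqrt{2L/B}$, with equality at $\sigma=B$. A deployment with only type-2 devices has no decisions to make. By \eqref{zwline} with an empty product, its average AoI is $L/\lambda\ge Lk/B$, with equality at $k\lambda=B$. By Theorem~\ref{thm2}, in the stated limit every deployment has $\Delta^*\ge(1-o(1))\Phi_0$, and the better pure deployment attains $(1+o(1))\Phi_0$. Finally, $\sqrt{2L/B}\le Lk/B$ if and only if $B\le Lk^2/2$.

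\end{document}
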